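# Weak Learning of Monotone Distributions through Dual Total Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on the $d$-dimensional Boolean hypercube is monotone if raising a coordinate never lowers the probability. Published bounds place the number of samples needed to learn it between $2^{0.15d}$ and $2^{d-\Theta(d^{1/5})}$. We show that learning starts at $(5/4)^d$ samples: the minimax total variation risk is bounded away from one if and only if the sample size exceeds $(5/4)^d$ by an exponential factor. We also determine the minimax Kullback–Leibler risk, up to universal constants, for every sample size from $1$ to $1.9^d$. The threshold is an instance of a principle that we prove for all distributions on the hypercube: the mass left uncovered by a suitable estimator is controlled by the dual total correlation, which can be much smaller than the entropy. The main tool is an inequality that quantifies the gain from pooling the samples of two half-cubes.

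## 1 Introduction

Our goal is to estimate a distribution $p$ on $\Omega=\{-1,1\}^d$ from $n$ independent samples, knowing only that it is *monotone*, that is, $p(x)\le p(y)$ whenever $x\le y$ coordinatewise. We study the minimax risks
$$
R(n,d)=\inf_{\hat p}\sup_{p\ \rm monotone}\mathbb E\,{\rm KL}(p\|\hat p),\qquad T(n,d)=\inf_{\hat p}\sup_{p\ \rm monotone}\mathbb E\,{\rm TV}(p,\hat p).
$$
On a totally ordered set, monotonicity makes the sample complexity logarithmic in the size of the domain (Birgé, 1987). On the hypercube, Rubinfeld and Vasilyan (2020) showed that $2^{d-\Theta(d^{1/5})}$ samples suffice for any fixed total variation error, and that $\Omega(2^{0.15d})$ are necessary for a small one. These bounds do not say at which exponential rate the samples become useful. We call a class *weakly learnable* from $n=n(d)$ samples if its minimax total variation risk stays bounded away from one as $d\to\infty$.

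For the empirical distribution, the relevant rate is the entropy. Points of probability well above $1/n$ are observed, and by Markov's inequality those of probability below $1/n$ have total mass at most $H(p)/\log n$. This says little about monotone distributions, whose entropy can be as large as $d\log2$.

A smaller quantity is the *dual total correlation* (Han, 1978),
$$
{\rm DTC}(p)=H(X)-\sum_{i=1}^dH(X_i|X_{-i}),\qquad X\sim p,
$$
which discounts the randomness that a coordinate retains when all the others are known. If we knew which coordinates of a sample could be resampled, that sample would stand for exponentially many points. The difficulty is that these conditional laws are unknown, and that the samples are typically at distance of order $d$ from one another.

### 1.1 Contributions

Our first result is the learning curve of monotone distributions (Theorem 4.1). With $\Delta=\log n-d\log(5/4)$, and for all $n\le1.9^d$,
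$$
R(n,d)=\begin{cases}|\Delta|+O(\sqrt d)&\text{if }\Delta\le-\sqrt d,\\ \Theta(\sqrt d)&\text{if }|\Delta|\le\sqrt d,\\ \Theta(d/\Delta)&\text{if }\Delta\ge\sqrt d.\end{cases}
$$
Thus the risk is of order $d$ with $1.24^d$ samples, and bounded with $1.26^d$ samples. Weak learning has the same threshold (Theorem 4.2): it is possible if and only if $\liminf\frac1d\log n>\log(5/4)$.

Our second result needs no shape constraint. For each $L\ge1$, one estimator satisfies, for *every* distribution $p$ on the hypercube,
$$
\mathbb E\sum_x\big(p(x)-e^L\hat p(x)\big)_+\le\frac{{\rm DTC}(p)+O(d/\sqrt L)}{\log(n/d)}
$$
(Theorem 5.1). This is the Markov bound above with the entropy replaced by the dual total correlation. It gives exact weak learning thresholds for two further nonparametric classes (Corollary 5.2).

Both results come from one potential function, which records the logarithm of the time at which information about $p$ is acquired. We bound it on single vertices, and then show how much it drops each time two half-cubes are merged (Propositions 3.1 and 3.2). The results are statistical: our estimators come from the minimax theorem, and we give no efficient algorithm.

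### 1.2 Related work

The closest work is that of Rubinfeld and Vasilyan (2020). Their lower bound comes from the mixtures of subcubes of Rubinfeld and Servedio (2009). Ours use these mixtures, as well as random unions of subcubes in the style of Talagrand (1996). Testing problems for monotone and unate distributions are studied by Aliakbarpour et al. (2019), Chakrabarty et al. (2025) and Lee et al. (2026), and monotone regression by Biau (2026). Austin (2020) showed that a dual total correlation of order $o(d)$ makes a distribution close, in transportation distance, to a low-complexity mixture of product measures. We work with a dual total correlation of order $d$, and with likelihood ratios.

Our differentiation formula belongs to the information–estimation relations for the Poisson channel (Guo et al., 2008; Atar and Weissman, 2012). The passage from information to risk follows Yang and Barron (1999). Opacity, defined below, is a strong data processing inequality (Anantharam et al., 2013), and enforcing it by conditioning is in the spirit of the pinning lemma (Montanari, 2008).

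## 2 Poisson measurements and learning times

Logarithms are natural, and $c,C>0$ are universal constants that may change from line to line. We write $m(x)$ for the number of coordinates of $x$ equal to $-1$. For $a,b\ge0$, let
$$
\phi(a\|b)=a\log\frac ab-a+b,\qquad h(a,b)=(a+b)\log(a+b)-a\log a-b\log b .
$$
The function $\phi$ is nonnegative and jointly sublinear, that is, convex and positively homogeneous. The function $h$ is concave, positively homogeneous and nondecreasing in each argument, and $h(a,b)\le2\sqrt{ab}\le a+b$.

For a random variable $U\ge0$, the entropy ${\rm Ent}(U)=\mathbb E\,\phi(U\|\mathbb EU)$ is sublinear, and
$$
{\rm Ent}(U)+{\rm Ent}(V)-{\rm Ent}(U+V)=h(\mathbb EU,\mathbb EV)-\mathbb E\,h(U,V)\le h(\mathbb EU,\mathbb EV).\tag{1}
$$
Since $\log_+s\le s$, any two discrete probability measures satisfy
$$
\mathbb E_P[\log_+(P'/P)]\le1.\tag{2}
$$
For an edge $\xi=\{x,y\}$ of the hypercube, let $h_\xi(p)=h(p(x),p(y))$. Then ${\rm DTC}(p)=H(p)-\sum_\xi h_\xi(p)$.

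### 2.1 Opaque priors

A *prior* is the law of a random distribution $p$ that takes finitely many values, all with positive entries. We draw $X$ from $p$, and set
$$
\bar p=\mathbb E\,p,\qquad D(x)=\log\frac{p(x)}{\bar p(x)} .
$$
Then $\mathbb ED(X)=I(X;p)\le d\log2$, and $\mathbb ED_-(X)\le1$ by Eq. (2).

*Side information* is any discrete variable $Z$ that is independent of the samples given $p$. A prior is *$M$-opaque* if $I(X;Z)\le I(p;Z)/M$ for all side information $Z$.

**Lemma 2.1 (Reduction to opaque priors).** *For every prior and every $M>0$, there is finite-valued side information $Z$ with $I(p;Z)\le Md$ such that every conditional law of $p$ given $Z$ is $M$-opaque.*

*Proof.* Let $Z$ minimize $I(X;p|Z)+I(p;Z)/M$. This objective is the mean of a continuous function of the posterior, and the only constraint is that the posteriors average to the prior. By Carathéodory's theorem, the minimum is attained with finitely many posteriors. Comparing with a constant $Z$ gives $I(p;Z)\le Md$.

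Suppose that some $Z'$ violated opacity given $Z=z$. Revealing $Z'$ on that event would change the objective by $\mathbb P(Z=z)\big[I(p;Z'|Z=z)/M-I(X;Z'|Z=z)\big]<0$, a contradiction. ∎

### 2.2 Accumulating measurements

Let $\mu\in\mathbb R^\Omega$ be a function of $p$ with $0<\mu\le p$. For monotone distributions we only need $\mu=p$. Given intensities $w\in\mathbb R_+^\Omega$, we observe conditionally independent counts $Y(x)\sim{\rm Poisson}(w(x)\mu(x))$. We write $\langle\cdot\rangle$ for the conditional expectation given $Y$, and ${\rm Ent}_w(U)=\mathbb E[U\log(U/\langle U\rangle)]$.

**Lemma 2.2 (Value of a measurement).** *For every nonnegative function $U$ of $\mu$, the map $w\mapsto{\rm Ent}_w(U)$ is continuously differentiable, and*
$$
-\frac{\partial\,{\rm Ent}_w(U)}{\partial w(z)}=\mathbb E\,\phi\big(\langle U\mu(z)\rangle\,\big\|\,\langle U\rangle\langle\mu(z)\rangle\big).
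$$
*If $U$ depends only on the entries $\mu(z)$ with $w(z)>0$, then ${\rm Ent}_{tw}(U)\to0$ as $t\to\infty$.*

*Proof.* We may assume $U\not\equiv0$. The posterior reweights the prior by $\prod_x\mu(x)^{Y(x)}e^{-w(x)\mu(x)}$. Hence $\mathbb E[U\log\langle U\rangle]$ depends on $w(z)$ through the law of $Y$ and through this weight.

An extra count at $z$ arrives at rate $\mu(z)$ and turns $\langle U\rangle$ into $\langle U\mu(z)\rangle/\langle\mu(z)\rangle$. This contributes $\mathbb E\big[\langle U\mu(z)\rangle\log\frac{\langle U\mu(z)\rangle}{\langle U\rangle\langle\mu(z)\rangle}\big]$ to the derivative. Differentiating the weight contributes $\mathbb E[\langle U\rangle\langle\mu(z)\rangle-\langle U\mu(z)\rangle]$. Termwise differentiation is valid because $|\log\langle U\rangle|$ grows at most linearly in $Y$.

The limit follows from the law of large numbers, as $\mu$ takes finitely many values. ∎

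For a subcube $Q$, we observe only the counts in $Q$, and define
$$
\ell_Q(t)=\sum_{x\in Q}{\rm Ent}_{t1_Q}(\mu(x)),\qquad \mathcal A(Q)=\int_0^\infty\big(\ell_Q(t)-\ell_Q(0)1_{t\le1}\big)\frac{dt}t .
$$
The integral converges at zero by Lemma 2.2, and at infinity because $\ell_Q(t)\le\sum_{x\in Q}\ell_{\{x\}}(t)\le|Q|/t$ (Appendix A). If the whole loss disappeared at time $t_0$, then $\mathcal A(Q)$ would equal $\ell_Q(0)\log t_0$.

With intensity $t$ on all of $\Omega$, we have
$$
\ell_\Omega(0)-\ell_\Omega(t)\le I(p;Y)\le t\,\ell_\Omega(0).\tag{3}
$$
Indeed, the left side is $\sum_x\mathbb E\,\phi(\langle\mu(x)\rangle\|\mathbb E\mu(x))$, which equals $I(X;Y)$ when $\mu=p$. In general, it is at most the information that $Y$ carries about a draw from $\mu$ completed by a dummy symbol, and data processing applies. The right inequality compares the law of $Y$ given $p$ with independent Poisson variables of means $t\,\mathbb E\mu(x)$.

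### 2.3 A single vertex

Without help from other vertices, $\mu(x)$ is learned when the first count arrives, at a time of order $1/\mu(x)$. The proof of the next lemma is in Appendix A.

**Lemma 2.3 (Single vertex).** *For every $x\in\Omega$,*
$$
\mathcal A(\{x\})\le\mathbb E\Big[\mu(x)\log_+\!\frac{\mu(x)}{\bar p(x)}\Big(1+\log\frac1{\mu(x)}\Big)\Big]+2\bar p(x)\log\frac1{\bar p(x)}+\bar p(x).
$$

## 3 Pooling two half-cubes

Split a subcube $Q$ along a coordinate $i$ into $Q_0$, where $x_i=-1$, and $Q_1$, where $x_i=1$. We want a lower bound on the gain
$$
G=\mathcal A(Q_0)+\mathcal A(Q_1)-\mathcal A(Q).
$$

**Notation.** Let $\xi,\xi'$ range over the edges between the two halves, and let $\mu_0(\xi),\mu_1(\xi)$ be the values of $\mu$ at the endpoints of $\xi$ in $Q_0,Q_1$. For a family $U=(U(\xi))_\xi$ of nonnegative functions of $\mu|_Q$, put ${\rm Ent}(U)=\sum_\xi{\rm Ent}(U(\xi))$ and $|U|=\sum_\xi\mathbb EU(\xi)$. For $a,b>0$, define
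$$
K_{a,b}(U,V)=\int_0^\infty\sum_{\xi,\xi'}\mathbb E\,\phi\big(\langle U(\xi)V(\xi')\rangle\,\big\|\,\langle U(\xi)\rangle\langle V(\xi')\rangle\big)\,dt,
$$
where the intensities are $ta$ on $Q_0$, $tb$ on $Q_1$ and zero elsewhere. This form is nonnegative, symmetric, and sublinear in each argument.

**Two identities.** Integrating Lemma 2.2 along the ray $(ta,tb)$ gives
$$
{\rm Ent}(U)=aK_{a,b}(U,\mu_0)+bK_{a,b}(U,\mu_1).\tag{4}
$$
Next, integrate Lemma 2.2 from $(t,0)$ to $(t,t)$ for $\mu_0$, and from $(0,t)$ to $(t,t)$ for $\mu_1$. The sum is $\ell_{Q_0}(t)+\ell_{Q_1}(t)-\ell_Q(t)$. Integrating it against $dt/t$ gives, by Tonelli's theorem,
$$
G=\int_0^1\big[K_{1,r}(\mu_0,\mu_1)+K_{r,1}(\mu_0,\mu_1)\big]dr.\tag{5}
$$

### 3.1 Ordered halves

If $\mu_0=\mu_1$, pooling doubles the intensity, and $G={\rm Ent}(\mu_0)\log4$. An inequality between the halves gives nearly the same gain.

**Proposition 3.1 (Pooling, ordered halves).** *If $\mu_0\le\mu_1$ almost surely, then $G\ge({\rm Ent}(\mu_0)-|\mu_1|)\log4$.*

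*Proof.* Write $K=K_{a,b}$. For $V\in\{\mu_0,\mu_1\}$, let
$$
\delta(V)=K(\mu_0,V)+K(\mu_1-\mu_0,V)-K(\mu_1,V),
$$
which is nonnegative by sublinearity. By Eqs. (4) and (1), $a\delta(\mu_0)+b\delta(\mu_1)\le|\mu_1|$. Hence $aK(\mu_0,\mu_0)\le aK(\mu_1,\mu_0)+|\mu_1|$. Eq. (4) and symmetry now give
$$
{\rm Ent}(\mu_0)\le(a+b)K(\mu_0,\mu_1)+|\mu_1|.
$$
We conclude by Eq. (5), since $2\int_0^1\frac{dr}{1+r}=\log4$. ∎

Split $\Omega$ recursively along the coordinates $d,d-1,\dots,1$. For each $i$, the subcubes that are split along $i$ partition $\Omega$ and contain every edge in direction $i$ once. Summing the gains, we get for monotone $\mu$:
$$
\mathcal A(\Omega)\le\sum_x\mathcal A(\{x\})-\log4\sum_xm(x)\,{\rm Ent}(\mu(x))+2d.\tag{6}
$$

### 3.2 Arbitrary halves

Without an ordering, the gain is given by the conditional entropy of the splitting coordinate, with a larger error term. The proof is in Appendix B.

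**Proposition 3.2 (Pooling, arbitrary halves).** *With $P=|\mu_0|+|\mu_1|$,*
$$
G\ge{\rm Ent}\big(h(\mu_0,\mu_1)\big)-C\big(P+\sqrt{P\,\ell_Q(0)}\big).
$$

Summing as above, and using the Cauchy–Schwarz inequality within each direction, we get for every $\mu$:
$$
\mathcal A(\Omega)\le\sum_x\mathcal A(\{x\})-\sum_{\text{edges }\xi\text{ of }\Omega}{\rm Ent}(h_\xi(\mu))+Cd\big(1+\sqrt{\ell_\Omega(0)}\big).\tag{7}
$$

## 4 Learning monotone distributions

In this section $d$ exceeds a universal constant, and $\Delta=\log n-d\log(5/4)$. The number $5/4$ enters through the product distribution
$$
\pi(x)=(4/5)^d\,4^{-m(x)} .
$$

**Theorem 4.1 (Learning curve).** *For $1\le n\le1.9^d$,*
$$
c\big(\sqrt{d+\Delta^2}-\Delta\big)\le R(n,d)\le C\big(\sqrt{d+\Delta^2}-\Delta\big).
$$
*Moreover, $|R(n,d)+\Delta|\le C\sqrt d$ when $\Delta\le0$.*

**Theorem 4.2 (Weak learning).** *There is a universal $\zeta_0>0$ such that, if $\zeta=\Delta/d\in[d^{-1/2},\zeta_0]$,*
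$$
e^{-C/\zeta}\le1-T(n,d)\le C\zeta\log(1/\zeta).
$$
*Consequently, monotone distributions are weakly learnable from $n(d)$ samples if and only if $\liminf\frac1d\log n(d)>\log(5/4)$.*

We prove the upper bounds on the risks here, and the lower bounds in Appendix C.

*Proof of the upper bounds.* Let $M=n/d$. Consider first an $M$-opaque prior on monotone distributions. Take $\mu=p$, and write $D=D(X)$ and $\ell=\ell_\Omega(0)=\mathbb ED$. By opacity and Eq. (3), $\ell-\ell_\Omega(t)=I(X;Y)\le t\ell/M$. Integrating over $t\le M$ gives
$$
\mathcal A(\Omega)\ge\ell(\log M-1).
$$
On the other hand, $\sum_xm(x){\rm Ent}(p(x))=\mathbb E[m(X)D]\ge\mathbb E[m(X)D_+]-d$, and $\mathbb ED_+\le\ell+1\le2d$. Eq. (6) and Lemma 2.3 therefore give
$$
\begin{aligned}
\mathcal A(\Omega)&\le\mathbb E\Big[D_+\Big(\log\frac1{p(X)}-m(X)\log4\Big)\Big]+Cd\\
&=\mathbb E\Big[D_+\Big(d\log\frac54-D+\log\frac{\pi(X)}{\bar p(X)}\Big)\Big]+Cd .
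\end{aligned}
$$
Since $X$ has law $\bar p$, each of $\log\frac{\pi(X)}{\bar p(X)}$ and $\log\frac{2^{-d}}{\bar p(X)}$ exceeds $s$ with probability at most $e^{-s}$. As $D_+\le\log\frac1{\bar p(X)}$, the Cauchy–Schwarz inequality gives $\mathbb E\big[D_+\log\frac{\pi(X)}{\bar p(X)}\big]\le Cd$. Also, $\mathbb ED_+^2\ge\ell^2$. Comparing the two bounds on $\mathcal A(\Omega)$, we obtain
$$
\ell^2+(\Delta-\log d)\,\ell\le Cd.\tag{8}
$$
Thus $\ell\le(-\Delta)_++C\sqrt d$ in all cases, and $\ell\le Cd/\Delta$ when $\Delta\ge\sqrt d$.

Now take any prior on monotone distributions, with $Z$ from Lemma 2.1. The Bayes risk is $I(X_{n+1};p|X_{1:n})$, which is nonincreasing in $n$. It is therefore at most
$$
\frac{I(p;X_{1:n+1})}{n+1}\le\frac{I(p;Z)}{n+1}+I(X;p|Z)\le1+I(X;p|Z),
$$
and Eq. (8) bounds $I(X;p|Z=z)$ for each $z$.

Averaging an estimator with the uniform distribution costs at most $\log2$. We may thus restrict to the compact convex set of estimators with $\hat p\ge2^{-d-1}$. There the risk is continuous and convex in $\hat p$, and linear in the prior, so the infimum and the supremum can be exchanged (Fan, 1953). The resulting estimator works for all positive monotone $p$, and by continuity for all monotone $p$. The additive constants are absorbed because $\Delta\le d$.

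Finally, $1-{\rm TV}\ge\frac12e^{-{\rm KL}}$ (Bretagnolle and Huber, 1979) and Jensen's inequality give $1-T(n,d)\ge e^{-C/\zeta}$. The last claim of Theorem 4.2 follows from its two bounds, because $T$ is nonincreasing in $n$. ∎

## 5 Learning arbitrary distributions

Replacing Eq. (6) by Eq. (7) removes the shape constraint. The proof is in Appendix D.

**Theorem 5.1 (Uncovered mass).** *For $d<n\le2^d$ and $L\ge1$, there is an estimator $\hat p$ such that, for every distribution $p$ on $\Omega$,*
$$
\mathbb E\sum_x\big(p(x)-e^L\hat p(x)\big)_+\le\frac{{\rm DTC}(p)+Cd/\sqrt L}{\log(n/d)}.
$$

We say that a class has *threshold* $\tau$ if it is weakly learnable from $e^{\gamma d}$ samples for every $\gamma>\tau$, and for no $\gamma<\tau$.

**Corollary 5.2 (Thresholds).** *Let $0<\tau<\log2$ and $0<\alpha<1/2$.*

1. *The distributions with ${\rm DTC}(p)\le\tau d$ have threshold $\tau$.*
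2. *The distributions with $p(x_i|x_{-i})\ge\alpha$ for all $x$ and $i$ have threshold $\log2-h(\alpha,1-\alpha)$.*

*Proof.* Let $n=\lfloor e^{(\tau+\zeta)d}\rfloor$ with $0<\zeta<\log2-\tau$, and let $L$ be a large multiple of $\zeta^{-2}$. For large $d$, the bound of Theorem 5.1 is at most $1-\zeta/4$. Since $\min(p,\hat p)\ge e^{-L}\min(p,e^L\hat p)$, we get $\mathbb E[1-{\rm TV}(p,\hat p)]\ge e^{-L}\zeta/4$. The second class satisfies ${\rm DTC}(p)\le d(\log2-h(\alpha,1-\alpha))$. The converses are in Appendix C.1. ∎

**Comparison with the monotone case.** For monotone $p$, we have $\sum_\xi h_\xi(p)\ge\mathbb E[m(X)]\log4$, because $h(a,b)\ge a\log4$ when $a\le b$. Together with $H(p)\le\mathbb E\log\frac1{\pi(X)}$, this gives ${\rm DTC}(p)\le d\log(5/4)$. Theorem 5.1 thus recovers weak learning above $(5/4)^d$, although not the bound on the Kullback–Leibler risk. It also shows that unate distributions, which become monotone after unknown sign changes, have the same threshold.

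## 6 Conclusion

We asked when samples from a monotone distribution become useful. The answer is $(5/4)^d$, with a critical window of width $\sqrt d$ in $\log n$ for the Kullback–Leibler risk. The same argument shows that dual total correlation bounds the weak learning threshold of every class of binary distributions.

Three questions are not addressed here: (1) the exponent of the sample complexity at a prescribed total variation error $\varepsilon$, of which we determine only the limit as $\varepsilon\to1$; (2) the gap between the two bounds on $1-T$ in Theorem 4.2; and (3) whether these thresholds can be reached in time polynomial in $n$.

## References

- Aliakbarpour, M., Gouleakis, T., Peebles, J., Rubinfeld, R., and Yodpinyanee, A. (2019). Towards testing monotonicity of distributions over general posets. *COLT*.
- Anantharam, V., Gohari, A., Kamath, S., and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
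- Atar, R. and Weissman, T. (2012). Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inf. Theory*, 58(3).
- Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56(3).
- Biau, G. (2026). Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.
- Birgé, L. (1987). Estimating a density under order restrictions: Nonasymptotic minimax risk. *Ann. Statist.*, 15(3).
- Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 47.
- Chakrabarty, D., Chen, X., Ristic, S., Seshadhri, C., and Waingarten, E. (2025). Monotonicity testing of high-dimensional distributions with subcube conditioning. arXiv:2502.16355.
- Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.*, 39(1).
- Guo, D., Shamai, S., and Verdú, S. (2008). Mutual information and conditional mean estimation in Poisson channels. *IEEE Trans. Inf. Theory*, 54(5).
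- Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36(2).
- Lee, D., Nadimpalli, S., Qiao, M., and Rubinfeld, R. (2026). Testing unate distributions. arXiv:2607.01573.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19(4).
- Rubinfeld, R. and Servedio, R. (2009). Testing monotone high-dimensional distributions. *Random Structures & Algorithms*, 34(1).
- Rubinfeld, R. and Vasilyan, A. (2020). Monotone probability distributions over the Boolean cube can be learned with sublinear samples. *ITCS*. arXiv:2002.03415.
- Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16(2).
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27(5).

## A Proof of Lemma 2.3

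Write $U=\mu(x)\le1$, $q=\bar p(x)\ge\mathbb EU$ and $Y=Y(x)$. The conditional mean minimizes $\mathbb E\,\phi(U\|\cdot)$, so $\ell_{\{x\}}(t)\le\mathbb E\,\phi(U\|\hat U)$ for every positive function $\hat U$ of $Y$. We use the Poisson inequality $\mathbb E\big[\frac{tU}{Y+1}\,\big|\,U\big]\le1$ twice.

For $\hat U=(Y+1)/t$, Jensen's inequality gives $\mathbb E[\log(U/\hat U)|U]\le0$. Hence $\ell_{\{x\}}(t)\le\mathbb E[\hat U-U]=1/t$.

For $\hat U=q+Y/t$, we have $\log(U/\hat U)\le\log\frac{tU}Y\le\frac{tU}{2Y}\le\frac{tU}{Y+1}$ when $Y\ge1$. Hence
$$
\ell_{\{x\}}(t)\le\mathbb E\big[U\log_+(U/q)\,e^{-tU}\big]+2q .
$$
The integrand of $\mathcal A(\{x\})$ is nonpositive on $[0,1]$. We use the second bound on $[1,1/q]$, together with $\int_1^\infty e^{-tU}\frac{dt}t\le1+\log\frac1U$, and the first bound on $[1/q,\infty)$. ∎

## B Proof of Proposition 3.2

Fix $r\in(0,1]$ and $(a,b)\in\{(1,r),(r,1)\}$. Write $K=K_{a,b}$, $\ell=\ell_Q(0)$, and
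$$
u_0=a\mu_0,\qquad u_1=b\mu_1,\qquad u=u_0+u_1,\qquad v=u_0u_1/u,\qquad g=2\sqrt r\,P .
$$
Eq. (4) reads ${\rm Ent}(U)=K(U,u_0)+K(U,u_1)$. By sublinearity, $K(u,u)\le{\rm Ent}(u)\le\ell$.

**Splitting costs little.** Let $U\in\{u_0,v\}$. One of $|U|$ and $|u-U|$ is at most $rP$, and the other is at most $P$. By Eq. (1) and the Cauchy–Schwarz inequality,
$$
{\rm Ent}(U)+{\rm Ent}(u-U)\le{\rm Ent}(u)+g .
$$
Let $\delta(V)=K(u_0,V)+K(u_1,V)-K(u,V)$. With $u,u_j$ evaluated at $\xi$ and $V$ at $\xi'$, its integrand is
$$
\sum_{j=0}^1\phi\big(\langle u_jV\rangle\,\big\|\,\langle uV\rangle\langle u_j\rangle/\langle u\rangle\big),
$$
which is sublinear in $V$. Hence
$$
{\rm Ent}(u)-K(u,u)=\delta(u)\le\delta(u_0)+\delta(u_1)={\rm Ent}(u_0)+{\rm Ent}(u_1)-{\rm Ent}(u)\le g .
$$
Combining the two bounds gives
$$
{\rm Ent}(U)+{\rm Ent}(u-U)-K(u,u)\le2g,\qquad U\in\{u_0,v\}.\tag{9}
$$

**A linear approximation.** Fix $t,\xi,\xi'$ and the counts. Let $\theta=u_0(\xi)/u(\xi)$ and $\theta'=u_0(\xi')/u(\xi')$. For $F:(0,1)^2\to(0,1]$, put $A_F=\langle u(\xi)u(\xi')F(\theta,\theta')\rangle$. Let $B_F$ be the same expectation when the quantities at $\xi$ and at $\xi'$ come from two independent posterior draws. Set $k_F=\phi(A_F\|B_F)$.

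For $F<1$, write $A=A_1$, $B=B_1$, $\alpha=A_F/A$ and $\beta=B_F/B$. By Pinsker's inequality,
$$
\gamma_F:=k_F+k_{1-F}-k_1=A\big[\phi(\alpha\|\beta)+\phi(1-\alpha\|1-\beta)\big]\ge2A(\alpha-\beta)^2 .
$$
Direct expansion gives
$$
\begin{aligned}
k_F&=\alpha k_1+A\phi(\alpha\|\beta)+(A-B)(\alpha-\beta)\\
&=\beta k_1+A\phi(\alpha\|\beta)+A\log(A/B)(\alpha-\beta).
\end{aligned}
$$
If $A\ge B$, then $(A-B)^2\le2Ak_1$, and we set $\nu_F=\alpha$. If $A<B$, then $A\log^2(A/B)\le2k_1$, and we set $\nu_F=\beta$. In both cases, $F\mapsto\nu_F$ is an expectation under a probability measure, and
$$
|k_F-\nu_Fk_1|\le\gamma_F+\sqrt{k_1\gamma_F}.\tag{10}
$$

**Symmetrization.** Write $[\![\cdot]\!]=\int_0^\infty\sum_{\xi,\xi'}\mathbb E[\cdot]\,dt$, and consider
$$
F_1=\theta(1-\theta'),\qquad F_2=\theta(1-\theta)\theta',\qquad F_3=\theta(1-\theta)(1-\theta').
$$
Then $[\![k_1]\!]=K(u,u)$, $[\![k_{F_1}]\!]=K(u_0,u_1)$ and $[\![k_{F_2}+k_{F_3}]\!]={\rm Ent}(v)$. Each $F_j$ is one of the four cells of a splitting $\{U,u-U\}\times\{u_0,u_1\}$ with $U\in\{u_0,v\}$. Sublinearity and Eq. (9) therefore give $[\![\gamma_{F_j}]\!]\le2g$.

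Exchanging $\xi$ and $\xi'$ preserves $A$, $B$ and $k_1$, and
$$
\theta(1-\theta')+\theta'(1-\theta)-\theta(1-\theta)-\theta'(1-\theta')=(\theta-\theta')^2\ge0 .
$$
Hence $[\![\nu_{F_1}k_1]\!]\ge[\![(\nu_{F_2}+\nu_{F_3})k_1]\!]$. Applying Eq. (10) three times, with the Cauchy–Schwarz inequality, we get
$$
rK(\mu_0,\mu_1)=K(u_0,u_1)\ge{\rm Ent}(v)-6g-3\sqrt{2g\ell}.
$$
We divide by $r$ and insert this in Eq. (5). The errors integrate to at most $C(P+\sqrt{P\ell})$. By sublinearity, the main terms sum to at least the entropy of
$$
\int_0^1\Big(\frac{\mu_0\mu_1}{\mu_0+r\mu_1}+\frac{\mu_0\mu_1}{r\mu_0+\mu_1}\Big)dr=h(\mu_0,\mu_1).\qquad∎
$$

## C Proofs of the lower bounds

### C.1 Random mixtures

Let $p=\frac1N\sum_{j=1}^Np_j$, where the $p_j$ are independent copies of a random distribution with mean $\bar p$. By symmetry, expected losses can be computed with a test point $X$ drawn from $p_1$. With probability at least $1-n/N$, no sample comes from $p_1$. Given this event, $\hat p$ is independent of $(p_1,X)$, whose law is unchanged.

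**Theorem 4.1 for $\Delta\le0$.** Let $p_j$ be uniform on a subcube in which each coordinate is independently free with probability $2/5$, and fixed to $1$ otherwise. Then $p$ is monotone, $\bar p=\pi$, and $\mathbb EH(p)\le\log N+\frac25d\log2$. Moreover, $\mathbb E\log\frac1{\hat p(X)}\ge(1-n/N)H(\pi)$, and $H(\pi)=d\log\frac54+\frac25d\log2$. With $N=nd$, we get
$$
R(n,d)\ge-\Delta-\log d-1.\tag{11}
$$

**Converses in Corollary 5.2.** Let $\iota=\log(p_1(X)/\bar p(X))$. When $\iota>\log N+u$, we have $p(X)\ge e^u\bar p(X)$. Hence
$$
\mathbb E[1-{\rm TV}(p,\hat p)]=\mathbb E\min\Big\{1,\frac{\hat p(X)}{p(X)}\Big\}\le\frac nN+\mathbb P(\iota\le\log N+u)+e^{-u}.
$$
Take $N=nd$ and $u=\log d$. For the first class, let $p_j$ be a uniformly random point mass, so that ${\rm DTC}(p)\le\log N$ and $\iota=d\log2$. For the second, let $p_j$ flip each coordinate of a uniformly random center independently with probability $\alpha$. The mixture belongs to the class, and $\iota/d\to\log2-h(\alpha,1-\alpha)$ in probability. Below the stated thresholds, the right side tends to zero in both cases.

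### C.2 Random unions of subcubes

Assume $\zeta=\Delta/d\in[d^{-1/2},\zeta_0]$ with $\zeta_0$ small. Put $s=2\lfloor d/5\rfloor$, $N=nd$ and $g_l=N\binom sl/\binom dl$. Then $g_{l+1}\le\frac25g_l$, and Stirling's formula gives $\log g_{s/2}=\Delta+O(\log d)$. The first index $k$ with $g_k\le1$ therefore satisfies $s/2<k\le s/2+2\Delta$.

**Construction.** Draw independent uniform $s$-subsets $S_1,\dots,S_N$ of the coordinates. Let $F_0=\{x:m(x)<k\}$ and
$$
F_j=\{x:m(x)\ge k,\ x_i=1\text{ for all }i\notin S_j\},\qquad|F_j|=q=\sum_{l\ge k}\binom sl .
$$
Let $V=|F_0|+Nq$. The distribution $p$ gives mass $1/V$ to each point of $F_0\cup\dots\cup F_N$, and adds the remaining mass to $(1,\dots,1)$. It is monotone.

For $k-1\le l\le k+1/\zeta$, we have $\binom s{l+1}/\binom sl\ge1-C\zeta$, because $1/\zeta\le\Delta$. Hence $\binom s{k-1}\le C\zeta q$. Since $k\le d/3$ and $g_{k-1}>1$,
$$
|F_0|\le2\binom d{k-1}\le2N\binom s{k-1}\le C\zeta Nq .
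$$
In particular, $V\le2Nq$. Let $X$ be uniform on $F_1$. As $\binom sl$ decreases for $l\ge k-1$, we also have $\mathbb P(m(X)<k+J)\le C\zeta J$ for every integer $J\ge1$.

**Missed points.** Fix $u\ge0$. Call a point *missed* if it lies in exactly one of $F_1,\dots,F_N$ and $\hat p\le e^{-u}/V$ there. The expected mass of missed points is $\frac{Nq}V\,\mathbb P(X\text{ is missed})$.

Let $p'$ be built without $F_1$, with the same $V$, and let $\hat p'$ be the estimator run on samples from $p'$. Since ${\rm TV}(p,p')\le1/N$, we can couple the samples so that $\hat p=\hat p'$ with probability at least $1-1/d$.

The set $F_2\cup\dots\cup F_N\cup\{\hat p'>e^{-u}/V\}$ has at most $2e^uV$ points and is independent of $X$. If $m(x)\ge k+J$, then $\mathbb P(X=x)=g_{m(x)}/(Nq)\le2^{-J}/(Nq)$. Therefore
$$
\mathbb P(X\text{ is not missed})\le1/d+C\zeta J+4e^u2^{-J}.
$$
With $J=\lceil2u+2\log(1/\zeta)\rceil$, we obtain
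$$
\mathbb E\,p\big(\{x:\hat p(x)>e^{-u}p(x)\}\big)\le C\zeta\big(u+\log(1/\zeta)\big).
$$
Taking $u=\log(1/\zeta)$ gives $1-T(n,d)\le C\zeta\log(1/\zeta)$, which completes Theorem 4.2. Taking $u$ to be a small multiple of $1/\zeta$ makes the right side at most $1/2$. By Eq. (2), and for $\zeta_0$ small enough,
$$
R(n,d)\ge u/2-1\ge cd/\Delta.\tag{12}
$$

### C.3 A random layer

Let $n\le1.9^d$ and $l=\lfloor2d/5\rfloor$, so that $\binom dl\ge1.95^d$. Pair up the points with $m(x)=l$, discarding at most one, and select one point of each pair independently and uniformly. Let $p$ be uniform on the selected points and on $\{m(x)<l\}$. It is monotone, and the size $V$ of its support satisfies $2n\le V\le3\binom dl$.

Each pair is unobserved with probability at least $1/2$. In that case, the expected $\ell_1$ error on the pair is at least $1/V$. Thus $T(n,d)\ge1/25$, and $R(n,d)\ge c$ by Pinsker's inequality.

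This proves the lower bound of Theorem 4.1 for $\Delta\ge\zeta_0d$. Eq. (12) covers $\sqrt d\le\Delta\le\zeta_0d$, and also $|\Delta|\le\sqrt d$ because $R$ is nonincreasing in $n$. Eq. (11) covers the remaining claims. ∎

## D Proof of Theorem 5.1

Up to changing $C$, it suffices to prove the bound with $e^{3L}$ in place of $e^L$. We may assume $1\le L\le d$, since otherwise the uniform estimator works. Let $M=n/d$, so that $0<\log M\le d$.

Consider first an $M$-opaque prior. We reweight $p$ so that all points with $D\ge L$ contribute equally:
$$
\omega=\min\{D_+,L\}/L,\qquad\lambda=\min\{1,L/D_+\},\qquad\mu=\lambda p,\qquad\eta=\mathbb E\,\omega(X).
$$
Note that $\lambda D_+=L\omega$. We bound the three main terms of Eq. (7) in turn.

**The whole cube.** We have $\ell_\Omega(0)\le\sum_x\mathbb E\,\phi(\mu(x)\|\bar p(x))\le L+1$. Since $\langle\mu\rangle\le\langle p\rangle$, Eq. (2) gives
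$$
\ell_\Omega(t)\ge\mathbb E\Big[\lambda(X)\Big(D(X)+\log\lambda(X)-\log\frac{\langle p\rangle(X)}{\bar p(X)}\Big)\Big]\ge L\eta-3-I(X;Y).
$$
By opacity and Eq. (3), $I(X;Y)\le t(L+1)/M$. We use this bound on $[1,M]$ and Eq. (3) on $[0,1]$, and get
$$
\mathcal A(\Omega)\ge L\eta\log M-Cd.\tag{13}
$$

**Vertices.** We have $\mu\log_+(\mu/\bar p)\le L\omega p$ and $L\log(1/\lambda)\le D_+$. Lemma 2.3 thus gives
$$
\sum_x\mathcal A(\{x\})\le L\,\mathbb E\sum_x\omega(x)p(x)\log\frac1{p(x)}+Cd.\tag{14}
$$

**Edges.** For $\xi=\{x,y\}$, let $p_\xi=p(x)+p(y)$ and $D_\xi=\log(p_\xi/\mathbb Ep_\xi)$. Define $\omega_\xi,\lambda_\xi$ from $D_\xi$ as above. For $z\in\xi$, put
$$
\delta_{z,\xi}=\min\{1,|D(z)-D_\xi|/L\},\qquad\rho_\xi=2\sum_{z\in\xi}\sqrt{\delta_{z,\xi}\,p(z)\,p_\xi}.
$$
For the edge through $X$ in direction $i$,
$$
D(X)-D_\xi=\log p(X_i|X_{-i})-\log\bar p(X_i|X_{-i}),
$$
whose mean absolute value is at most $2\log2$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_\xi\rho_\xi\le Cd/\sqrt L$.

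Concavity gives $h(a+\epsilon,b)\le h(a,b)+h(\epsilon,b)\le h(a,b)+2\sqrt{\epsilon b}$. Hence, if $\beta\in[0,1]$ and $\beta_z\ge(\beta-\delta_{z,\xi})_+$ for $z\in\xi$, then
$$
h\big(\beta_xp(x),\beta_yp(y)\big)\ge\beta\,h_\xi(p)-\rho_\xi.\tag{15}
$$
Both $\omega$ and $\log\lambda$ are $(1/L)$-Lipschitz functions of $D$. Therefore
$$
\lambda(z)(D_\xi)_+\ge L(\omega_\xi-\delta_{z,\xi}),\qquad1-\omega(z)\ge1-\omega_\xi-\delta_{z,\xi}.
$$
Since $h_\xi(\mu)\le p_\xi$ and $\log_+s\le s$,
$$
{\rm Ent}(h_\xi(\mu))\ge\mathbb E\Big[h_\xi(\mu)\log\frac{h_\xi(\mu)}{\mathbb Ep_\xi}\Big]\ge\mathbb E[h_\xi(\mu)(D_\xi)_+]-2\,\mathbb Ep_\xi .
$$
Homogeneity and Eq. (15) with $\beta=\omega_\xi$ now give
$$
\sum_\xi{\rm Ent}(h_\xi(\mu))\ge L\,\mathbb E\sum_\xi\omega_\xi h_\xi(p)-Cd\sqrt L.\tag{16}
$$

**Removing the weights.** Han's inequality states that ${\rm DTC}\ge0$. By homogeneity, $\sum_x\nu(x)\log\frac1{\nu(x)}\ge\sum_\xi h_\xi(\nu)$ for every nonnegative $\nu$ of mass at most one. We take $\nu=(1-\omega)p$ and use Eq. (15) with $\beta=1-\omega_\xi$. After subtracting from the definition of ${\rm DTC}(p)$, we get
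$$
\sum_x\omega(x)p(x)\log\frac1{p(x)}-\sum_\xi\omega_\xi h_\xi(p)\le{\rm DTC}(p)+1+\sum_\xi\rho_\xi .
$$
Inserting Eqs. (13), (14) and (16) in Eq. (7), and dividing by $L\log M$, we obtain
$$
\mathbb P(D(X)\ge L)\le\eta\le\frac{\mathbb E\,{\rm DTC}(p)+Cd/\sqrt L}{\log M}.\tag{17}
$$

**From side information to samples.** Take any prior, with $Z$ from Lemma 2.1, and let $X$ be a fresh sample. By the chain rule, $\sum_{j=0}^nI(X;Z|X_{1:j})\le I(p;Z)\le n$. Hence some $j\le n$ has $I(X;Z|X_{1:j})\le1$. Let
$$
q=\mathbb E[p|Z],\qquad q'=\mathbb E[p|Z,X_{1:j}],\qquad\hat p=\mathbb E[p|X_{1:j}].
$$
If $p(X)>e^{3L}\hat p(X)$, then one of the ratios $p/q$, $q/q'$ and $q'/\hat p$ exceeds $e^L$ at $X$.

- The first event is bounded by Eq. (17), applied given $Z$ and averaged.
- The second has probability at most $e^{-L}$, because $X$ has conditional law $q'$.
- The third has probability at most $2/L$, because $\mathbb E\log_+\frac{q'(X)}{\hat p(X)}\le2$ by Eq. (2).

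As $\log M\le d$, the last two bounds are absorbed in $C$. Thus every prior admits an estimator with
$$
\mathbb E\Big[\sum_x\big(p(x)-e^{3L}\hat p(x)\big)_+-\frac{{\rm DTC}(p)+Cd/\sqrt L}{\log M}\Big]\le0 .
$$
This expression is linear in the prior. It is continuous and convex in the estimator, which ranges over a compact convex set. The minimax theorem gives one estimator that works for every positive $p$, and continuity extends the bound to every $p$. ∎
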